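\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Risk}{\mathfrak{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
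\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{\bf\Large Minimax Rates for Eigenpairs of Weighted Laplace--Beltrami Operators: Sharp Dependence on the Index and the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of eigenpairs of $\Delta_\rho=-\rho^{-1}\dv(\rho^2\nabla\,\cdot)$ from $n$ samples of a $C^2$ density $\rho$ on an unknown closed $d$-dimensional manifold, with eigenfunction errors measured in $H^1$. Garc\'ia Trillos, Li and Venkatraman identified the rate $n^{-2/(d+4)}$ for a fixed eigenpair. We determine the minimax risk jointly in the sample size, the index and the spectral gap $\gamma$. The largest risk among the first $L$ eigenpairs is of order
\[
L^{1/d}\,n^{-2/(d+4)}+\frac{L^{(d+5)/(2d)}}{\gamma\sqrt n},
\]
without logarithmic factors. For a small fixed gap and sufficiently regular manifolds this holds in every dimension and for all $L\le n^{d/(d+4)}$ beyond the first $d+1$. In particular, consistent estimation is possible if and only if $L=o(n^{d/(d+5)})$. The gap may also shrink with $n$. The lower bound isolates one spherical harmonic from its cluster by an explicit rank two perturbation. The upper bound is attained by a bias-corrected Rayleigh--Ritz estimator.
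\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that $x_1,\dots,x_n$ are independent draws from a density $\rho$ on a closed $d$-dimensional submanifold $\M$ of $\R^D$. Spectral clustering and related embedding methods describe such data by the first few eigenvectors of a graph Laplacian. For large samples, the objects being approximated are the eigenpairs $(\la_l,f_l)$ of
\[
\Delta_\rho f=-\frac1\rho\dv(\rho^2\nabla f).
\]
Garc\'ia Trillos, Li and Venkatraman \cite{GLV} posed the estimation of these eigenpairs as a minimax problem. For densities with two bounded derivatives they obtained the rate $n^{-2/(d+4)}$, and they showed that graph Laplacians attain it up to logarithms under slightly more regularity.

This settles the dependence on $n$ when the index $l$ and the spectral gap are fixed. But a larger sample is often used to compute more modes, or to separate closer eigenvalues, and the known upper and lower bounds do not match in either parameter. This leaves the following question.
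\begin{center}
\emph{How does the best possible error depend on the index and on the gap,\\ and how many eigenpairs can be recovered from $n$ observations?}
\end{center}
We answer it in two steps.
\begin{enumerate}
\item We prove a lower bound with two terms. One is the nonparametric term of \cite{GLV}, with its correct dependence on $l$. The other is new. It comes from the mixing of $f_l$ with eigenfunctions of nearby eigenvalues, and it dominates at high frequencies and for small gaps.
\item We construct an estimator that does not know $\M$ and attains both terms, with constants independent of the index and the gap.
\end{enumerate}

\subsection{Setup}

\begin{definition}[Manifold class $\MM$]\label{d.M}
Fix $\alpha\in[0,1]$ and $R,r_0,K>0$. We let $\MM$ be a family of smooth, compact, connected $d$-dimensional submanifolds of $\R^D$ without boundary, of volume one and reach at least $R$, with the following property. For each $\M\in\MM$ and $x\in\M$, the part of $\M$ in the cylinder
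\[
\{x+y+w:\ y\in T_x\M,\ w\perp T_x\M,\ |y|,|w|<r_0\}
\]
is the graph of a map $\Phi_x$ on $\{|y|<r_0\}$ with $\|\Phi_x\|_{C^{3,\alpha}}\le K$. We call $y$ the \emph{graph coordinates} at $x$. For the lower bounds we assume that $\MM$ contains a round sphere $\Sp$ of volume one.
\end{definition}

The manifolds of \cite{GLV} have a lower bound on the reach and a $C^{2,\alpha}$ bound on the differential of the exponential map. By the inverse function theorem they have the graph property above.

\begin{definition}[Density classes]
Fix $0<\rho_{\min}<1<\rho_{\max}$ and $c_1,c_2>0$. The class $\mathcal P_\M$ consists of the $C^2$ probability densities on $\M$ with
\begin{equation}\label{e.class}
\rho_{\min}\le\rho\le\rho_{\max},\qquad |\nabla\rho|\le c_1,\qquad|\nabla^2\rho|\le c_2 .
\end{equation}
Let $0=\la_1<\la_2\le\cdots$ be the eigenvalues of $\Delta_\rho$ in $L^2(\rho)$. For $l\ge2$ and $\gamma>0$, the class $\mathcal P_{\M,l}(\gamma)$ consists of those $\rho\in\mathcal P_\M$ for which $|\la_j-\la_l|\ge\gamma$ whenever $\la_j\ne\la_l$.
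\end{definition}

These are the classes of \cite{GLV}. Note that $\la_l$ may be a multiple eigenvalue. An estimator is a measurable map from samples to pairs $(\hat\la,\hat f)\in\R\times C(\R^D)$. We use the same risk as \cite{GLV}:
\begin{equation}\label{e.risk}
\Risk_n(l,\gamma)=\inf_{\hat\la,\hat f}\ \sup_{\M\in\MM,\ \rho\in\mathcal P_{\M,l}(\gamma)}\E\Big[|\hat\la-\la_l|+\min_{f_l}\|\hat f-f_l\|_{H^1(\M)}\Big].
\end{equation}
The minimum is over the eigenfunctions for $\la_l$ of unit norm in $L^2(\rho)$, and an empty supremum is zero. The risk is nonincreasing in $n$ and in $\gamma$. The difficulty of the first $L$ eigenpairs is measured by
\[
\overline\Risk_n(L,\gamma)=\max_{2\le l\le L}\Risk_n(l,\gamma).
\]
Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$, $D$ and the parameters of $\MM$ and $\mathcal P_\M$. \emph{They never depend on $n$, $l$, $L$ or $\gamma$.}

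\subsection{Main Results}

The interaction of $f_l$ with nearby modes is governed by
\[
\tau_n(l,\gamma)=\frac{l^{(d+3)/(2d)}}{\gamma\sqrt n}.
\]
Let $l_k$ be the dimension of the space of spherical harmonics of degree at most $k$ on $\Sp$. Then $l_1=d+2$ and $l_k\asymp k^d$.

\begin{theorem}[Lower bound]\label{t.lower}
There are $c>0$ and $\gamma_0\in(0,1)$ such that, for $l\in\{l_1,l_2,\dots\}$, $0<\gamma\le\gamma_0$ and $l\le n^{d/(d+4)}$,
\[
\Risk_n(l,\gamma)\ge c\,l^{1/d}\Big(n^{-\frac2{d+4}}+\min\big\{\tau_n(l,\gamma),(\log l)^{-1/2}\big\}\Big).
\]
The bound remains true if the manifold is known to be $\Sp$ and $\la_l$ is known to be simple.
\end{theorem}

The upper bound holds for every index. It contains the second order quantity
\[
r_n=n^{-\frac4{d+4}}\log n+\Big(\frac{\log n}n\Big)^{\frac{3+\alpha}d}.
\]

\begin{theorem}[Upper bound]\label{t.upper}
There are $c_0,C>0$ with the following property. If $l\ge2$, $0<\gamma\le1$ and
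\begin{equation}\label{e.snr}
\tau_n(l,\gamma)\sqrt{\log l}+\frac{l^{2/d}r_n}\gamma\le c_0,
\end{equation}
then
\[
\Risk_n(l,\gamma)\le C\,l^{1/d}\Big(n^{-\frac2{d+4}}+\tau_n(l,\gamma)+\frac{l^{2/d}r_n}\gamma\Big).
\]
\end{theorem}

Under mild conditions the last term is negligible, and the two bounds match. Put
\[
\mathcal R_n(L,\gamma)=L^{1/d}\,n^{-\frac2{d+4}}+\frac{L^{(d+5)/(2d)}}{\gamma\sqrt n}.
\]

\begin{theorem}[Minimax rate]\label{t.main}
Assume $(1-\alpha)d<12$, which holds in all dimensions if $\alpha=1$ and for all $\alpha$ if $d\le11$. Let $L\ge d+2$ and $0<\gamma\le\gamma_0$. If $d\ge4$, assume also that $\gamma\ge n^{-6/(d(d+4))}$. Then
\begin{equation}\label{e.main1}
\min\{1,\overline\Risk_n(L,\gamma)\}\asymp\min\{1,\mathcal R_n(L,\gamma)\}.
\end{equation}
Moreover, there is $c>0$ such that
\begin{equation}\label{e.main2}
\overline\Risk_n(L,\gamma)\asymp\mathcal R_n(L,\gamma)\qquad\text{if }L\le n^{\frac d{d+4}}\text{ and }\tau_n(L,\gamma)\sqrt{\log L}\le c.
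\end{equation}
\end{theorem}

For $L\le n^{d/(d+4)}$ we have $\tau_n(L,\gamma)\le\gamma^{-1}n^{-1/(2d+8)}$. For a fixed gap, which is the setting of \cite{GLV}, we therefore obtain the following.

\begin{corollary}\label{c.fixed}
Assume $(1-\alpha)d<12$ and fix $\gamma\in(0,\gamma_0]$. For all large $n$, we have $\overline\Risk_n(L,\gamma)\asymp\mathcal R_n(L,\gamma)$ uniformly in $d+2\le L\le n^{d/(d+4)}$. For any sequence $L_n\ge d+2$,
\[
\overline\Risk_n(L_n,\gamma)\to0\quad\Longleftrightarrow\quad L_n=o\big(n^{\frac d{d+5}}\big).
\]
\end{corollary}

The two terms of $\mathcal R_n$ then balance at $L\asymp n^{d^2/((d+3)(d+4))}$, up to a factor depending on $\gamma$.

\begin{remark}[Comparison with \cite{GLV}]
The lower bound in \cite[Theorem 1.4]{GLV} is stated as $c\,l^{2/d}n^{-2/(d+4)}$. The upper bound in \cite[Theorems 1.6 and 1.10]{GLV} is $Cl^{2/d}\gamma^{-1}n^{-2/(d+4)}\log n/\log\log n$, for $C^{2,\alpha}$ densities with $\alpha>0$ and $l\lesssim n^{1/(d+4)}$. The factor $l^{2/d}$ turns out to be too large at low frequencies and too small at high ones.

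Indeed, Theorem~\ref{t.upper} gives $\limsup_n n^{2/(d+4)}\Risk_n(l,\gamma)\le Cl^{1/d}$ for all $l$, $\gamma$ and $\alpha$. So the gap does not enter the leading term, and the constant in \cite[Theorem 1.4]{GLV} must be allowed to depend on $l$. On the other hand, for fixed $\gamma$ and $l=l_k\asymp n^{d/(d+4)}$, both expressions from \cite{GLV} are $O(\log n)$, while Theorem~\ref{t.lower} gives a risk of at least $c\,n^{1/(2d+8)}$. Thus no estimator satisfies their upper bound on $\mathcal P_{\M,l}(\gamma)$ throughout the range $\sqrt{\la_l}\lesssim n^{1/(d+4)}$; compare \cite[Remark 1.9]{GLV}.
\end{remark}

\begin{remark}[Scope]
The term $\tau_n$ is shown to be necessary only at the indices $l_k$, which is why Theorem~\ref{t.main} concerns the maximum over $l\le L$. The nonparametric term is necessary at every index for which the class contains an interior model with a simple eigenvalue; see Proposition~\ref{p.nonpar}. We do not determine the risk for very small gaps when $d\ge4$. Our estimator begins with a search over manifolds, and we make no claim about its computational cost, or about whether graph Laplacians attain $\mathcal R_n$.
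\end{remark}

\subsection{Key Ideas in the Proofs}

Write $\mu=l^{1/d}\asymp\sqrt{\la_l}$. To first order, a change $h$ in the density changes the coefficient of $f_l$ along $f_j$ by
\[
\frac1{\la_l-\la_j}\int h\,(2\rho\nabla f_l\cdot\nabla f_j-\la_lf_lf_j).
\]
Think of $h$ as white noise of size $n^{-1/2}$. The modes with $\la_j\gg\la_l$ produce a density estimation problem weighted by $|\nabla f_l|$, which costs $\mu n^{-2/(d+4)}$. Each mode at distance about $\gamma$ from $\la_l$ contributes an $L^2$ error of order $\mu^2/(\gamma\sqrt n)$. There can be as many as $\mu^{d-1}$ such modes, and together they contribute $\tau_n$.

For the lower bound we need a model with a gap $\gamma$ at $\la_l$ and with $\mu^{d-1}$ eigenvalues just beyond that gap. On the sphere, the perturbation $\operatorname{Re}(x^1+ix^2)^{2k}$ acts on the harmonics of degree $k$ as an operator of rank exactly two. To first order it raises one eigenvalue, lowers another, and leaves the rest of the cluster in place. We add bumps of width $1/k$ with random signs and show that they rotate the top eigenfunction by an angle of order $\tau_n$.

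For the upper bound, we use a pilot density estimate to choose a space of dimension $O(l)$. This space approximates $f_l$ with an error that does not involve the gap. On it we estimate the two quadratic forms of the eigenvalue problem with a bias of second order. The remaining error is sampling noise. We control it by a pointwise bound for spectral clusters, which says that no model in the class is worse than the sphere.

\subsection{Literature Review}

\textbf{Minimax spectral estimation.} The closest works are \cite{GLV} and two that followed it. On a known manifold, Chaubet and Divol \cite{CD} found the minimax rates for eigenspaces in $L^q$ and for eigenvalues, for densities of any smoothness $s\ge2$. Chen and Li \cite{CL} obtained the $H^1$ rate $n^{-s/(2s+d)}$ on unions of manifolds. Their lower bound displays a factor $\sqrt{\la_l}$, multiplied by a constant that depends on $l$ and the gap. In both papers the spectral window and the gap are fixed, and their effect on the constants is not determined.

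Our bias correction is the classical first order one from functional estimation \cite{BR,BM}, which \cite{CD} applies to eigenvalues. Working on a reconstructed manifold is proposed in \cite[Section 1.7]{CD}, and Lemma~\ref{l.geom} is a variant of the reconstruction estimates of \cite{AL,Divol}. The term $\tau_n$ is analogous to the minimax rate of principal component analysis \cite{VL} in dimension $\mu^{d-1}$.

\medskip
\noindent\textbf{Graph, kernel and Galerkin methods.} Spectral convergence rates for graph Laplacians are proved in \cite{GGHS,CGT,CW,GLV}, among others. Stankewitz and Wahl \cite{SW} give upper bounds for kernel matrices that are explicit in the index, including the heat kernel for uniform samples on a sphere. Weighting the noise by the reduced resolvent, as in Section~\ref{ss.conc}, is an idea from the relative perturbation theory of \cite{JW,SW}. Galerkin estimators of Laplacian spectra were advocated by Cabannes and Bach \cite{CB}.

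\medskip
\noindent\textbf{Spectral clusters.} Reducing a perturbed cluster on the sphere to a finite matrix is classical; see Weinstein \cite{Weinstein}. The pointwise cluster bound is due to H\"ormander \cite{Hormander} for smooth coefficients and to Smith \cite{Smith} for Lipschitz coefficients. We need it with gradients and with uniform constants, so we include a proof by a multiplier of Rellich--Morawetz type, in the spirit of \cite{PV}.

\subsection{Outline}

Section~\ref{s.lower} proves Theorem~\ref{t.lower}. Section~\ref{s.upper} defines the estimator and proves Theorems~\ref{t.upper} and~\ref{t.main}. The appendices contain a geometric lemma, two technical proofs, and the matrix concentration inequalities we use.

\medskip
\noindent\textbf{Additional Notation.} We abbreviate
\[
\mu=l^{1/d},\qquad N=n^{1/(d+4)},\qquad\tau=\tau_n(l,\gamma)=\frac{\mu^{(d+3)/2}}{\gamma\sqrt n}.
\]
Integrals are taken with respect to volume, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the unweighted $L^2$ norm and inner product. For operators, $\|\cdot\|$ is the operator norm. We set
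\[
[u]=(u^2+\mu^{-2}|\nabla u|^2)^{1/2},\qquad\|u\|_\mu=\big\|[u]\big\|,\qquad q_{\rho,t}(u,v)=\int\big(\rho^2\nabla u\cdot\nabla v-t\rho uv\big).
\]
An eigenpair $(\la,f)$ of $\Delta_\rho$ satisfies $q_{\rho,\la}(f,\cdot)=0$.

\section{Lower Bounds}\label{s.lower}

\subsection{Preliminaries}

We record three facts, valid on every manifold of $\MM$ for weights between fixed positive constants. First,
\begin{equation}\label{e.weyl}
\la_j\asymp j^{2/d}\qquad(j\ge2).
\end{equation}
This standard bound follows from the min--max principle, using disjoint bumps in one direction and the Poincar\'e inequality on a cover by coordinate balls in the other. Second, again by min--max,
\begin{equation}\label{e.comp}
|\la_j(\rho)-\la_j(\rho')|\le C\|\rho-\rho'\|_\infty\,\la_j(\rho).
\end{equation}
Third, let $0\le t\le C\mu^2$ and $0<g\le C\mu^2$. If $w$ is orthogonal in $L^2(\rho)$ to all eigenfunctions with $|\la_j-t|<g$, then
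\begin{equation}\label{e.infsup}
g\|w\|_\mu\le C\sup\{q_{\rho,t}(w,v):\|v\|_\mu\le1\}.
\end{equation}
To see this, note that $|\la_j-t|\ge g$ implies $|\la_j-t|\ge cg(1+\la_j/\mu^2)$. Then test with the function obtained from $w$ by changing the signs of its coefficients with $\la_j<t$.

We use the following variant of Assouad's lemma (see \cite{Tsybakov}). It allows a small fraction of the hypotheses to lie outside the class.

\begin{lemma}\label{l.assouad}
Let $\rho_0$ be a density on $\M\in\MM$, and let $\psi_1,\dots,\psi_M$ have mean zero and disjoint supports. Suppose that $8n\delta^2\|\psi_j\|^2\le\rho_{\min}$ for all $j$, and that
\[
\rho_\sigma=\rho_0+\delta\sum_j\sigma_j\psi_j\ge\rho_{\min}\qquad\text{for all }\sigma\in\{\pm1\}^M.
\]
Let $G\subset\{\pm1\}^M$ have uniform probability at least $0.999$. For $\sigma\in G$, assume that $\rho_\sigma\in\mathcal P_{\M,l}(\gamma)$ and that $\la_l(\rho_\sigma)$ is simple, with normalized eigenfunction $f_\sigma$. Let $v_1,\dots,v_M$ be vectors in a Hilbert space, not all zero. If $\min_\pm\|f_\sigma\pm f_{\sigma'}\|_{H^1}\ge s$ for all $\sigma,\sigma'\in G$ with
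\begin{equation}\label{e.far}
\Big\|\sum_j(\sigma_j-\sigma_j')v_j\Big\|^2\ge\frac12\sum_j\|v_j\|^2,
\end{equation}
then $\Risk_n(l,\gamma)\ge s/1000$.
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly, then the sample from $\rho_\sigma$, and then $\sigma'$ from the posterior distribution. Given the sample, $\sigma$ and $\sigma'$ are independent and have the same law. This law is a product measure, because the supports are disjoint. Hence the variables $\sigma_j-\sigma'_j$ are conditionally independent and symmetric.

The Kullback--Leibler divergence between two sample laws that differ only in the $j$th sign is at most $4n\delta^2\|\psi_j\|^2/\rho_{\min}\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Since $\sigma_j'$ is a randomized test of $\sigma_j$, we get $\P(\sigma'_j\ne\sigma_j)\ge1/4$.

Let $Z$ be the left side of \eqref{e.far}, and let $S=\sum_j\|v_j\|^2$. Then $\E Z\ge S$ and $\E Z^2\le48S^2$. By the Paley--Zygmund inequality, \eqref{e.far} has probability at least $1/192$. With probability at least $1/192-0.002>0.002$ we also have $\sigma,\sigma'\in G$. On this event the losses of any estimator under $\rho_\sigma$ and $\rho_{\sigma'}$ add up to at least $s$. The expectation of each loss on this event is at most the maximal risk of the estimator.
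\end{proof}

\subsection{The Nonparametric Term}

The hypotheses in the next proof are of the kind used in \cite{GLV,CL}. We weight each cell by the energy of the eigenfunction in it. This avoids pointwise bounds on eigenfunctions and makes the constant uniform in $l$.

\begin{proposition}\label{p.nonpar}
Let $\M\in\MM$, and let $\rho_0$ be a density that satisfies each inequality in \eqref{e.class} with a margin $b>0$. Suppose that $\la_l(\rho_0)$ is simple and has gap at least $2\gamma$, where $l\geq2$ and $\gamma\le1$. If $\mu^2\le\gamma N^2$, then $\Risk_n(l,\gamma)\ge c_b\,\mu N^{-2}$.
\end{proposition}

\begin{proof}
Let $\e>0$ be a small constant. By monotonicity we may replace $n$ by a constant multiple, and so assume that $r=1/N$ satisfies $\mu^2r^2\le\e^2\gamma$. Let $(\la_0,f_0)$ be the $l$th normalized eigenpair of $\rho_0$. Then $\|\nabla f_0\|\asymp\mu$, and $\|f_0\|_{H^2}\le C\mu^2$ by elliptic regularity.

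\textbf{Step 1: The hypotheses.} For $x_j$ in a maximal $r$-separated subset of $\M$, let $B_j$ be the ball $\{|y|<r\}$ in graph coordinates at $x_j$. These cells cover $\M$ and split into at most $C$ families of disjoint cells. Keep one family with $\sum_j\int_{B_j}|\nabla f_0|^2\ge c\mu^2$. Let $\xi_j\in\R^d$ be the average over $B_j$ of the coordinate gradient $\partial f_0$, and put
\[
w_j=r^d|\xi_j|^2,\qquad E_j=\|\partial f_0-\xi_j\|_{L^2(B_j)}.
\]
The Poincar\'e inequality gives $\sum E_j^2\le Cr^2\mu^4\le C\e^2\mu^2$. Hence $\sum w_j\ge c\mu^2$.

Fix a nonzero smooth radial function $\varphi$ of mean zero, compactly supported in the unit ball of $\R^d$. Let $\omega_j(y)\,dy$ be the volume element on $B_j$. Set $\psi_j=\varphi(y/r)/\omega_j$ and $\delta=c_3r^2$. For small $c_3=c_3(b)\le1$, every $\rho_\sigma$ lies in $\mathcal P_\M$, and $8n\delta^2\|\psi_j\|^2\le\rho_{\min}$.

By \eqref{e.comp}, the first $l+1$ eigenvalues move by at most $C\mu^2\delta\le C\e^2\gamma$. So we may take $G=\{\pm1\}^M$. Also $|q_{\rho_0,\la_0}(f_\sigma,v)|\le C\mu^2\delta\|v\|_\mu$. Apply \eqref{e.infsup} to the component of $f_\sigma$ orthogonal to $f_0$, and use the normalizations. For a suitable sign of $f_\sigma$, this gives
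\begin{equation}\label{e.close}
\|f_\sigma-f_0\|_\mu\le C\mu^2\delta/\gamma\le C\e.
\end{equation}

\textbf{Step 2: Separation.} Write $(\rho,\la,f)$ and $(\rho',\la',f')$ for the objects attached to $\sigma$ and $\sigma'$. Here $f$ satisfies \eqref{e.close} and $f'$ has either sign. Subtracting the two eigenvalue equations gives, for any test function $\zeta$,
\begin{equation}\label{e.sub}
\int(\rho^2-\rho'^2)\nabla f\cdot\nabla\zeta=\int\rho'^2\nabla(f'-f)\cdot\nabla\zeta-\la'\!\int\rho'(f'-f)\zeta+\int(\la\rho-\la'\rho')f\zeta .
\end{equation}
We take
\[
\zeta=\sum_{j:\,\sigma_j\ne\sigma'_j}\sigma_j\zeta_j,\qquad\zeta_j(y)=-r\,\xi_j\cdot(\nabla\varphi)(y/r),\qquad\Sigma^2=\sum_{j:\,\sigma_j\ne\sigma_j'}w_j .
\]
Then $\|\nabla\zeta\|\le C\Sigma$ and $\|\zeta\|\le Cr\Sigma$. Since $\int\zeta_j\,dy=0$, the Poincar\'e inequality also gives $|\int v\zeta|\le Cr^2\Sigma\|v\|_{H^1}$. Because $\mu r\le\e$, the right side of \eqref{e.sub} is at most
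\[
C\Sigma\big(\|f-f'\|_{H^1}+\e\mu\delta\big).
\]

On a cell where the signs differ, $\rho^2-\rho'^2=4\delta\sigma_j\rho_0\psi_j$. Freezing $\rho_0$ and the metric at $x_j$, and integrating by parts, we find
\[
\int\rho_0\psi_j\nabla f_0\cdot\nabla\zeta_j=\rho_0(x_j)\,r^d\!\int_{\R^d}(\xi_j\cdot\nabla\varphi)^2+O(rw_j+E_j\sqrt{w_j})\ge cw_j-CE_j\sqrt{w_j}.
\]
By this and \eqref{e.close}, the left side of \eqref{e.sub} is at least $\delta\Sigma(c\Sigma-C\e\mu)$. Therefore
\[
\|f-f'\|_{H^1}\ge\delta(c\Sigma-C\e\mu).
\]
Apply Lemma~\ref{l.assouad} with orthogonal vectors $v_j$ of length $\sqrt{w_j}$. Condition \eqref{e.far} gives $\Sigma\ge c\mu$, so we may take $s=c\delta\mu$ when $\e$ is small.
\end{proof}

\subsection{Perturbing a Cluster on the Sphere}

We now work on $\Sp$, with $l=l_k$ and $k\ge1$, so that $\mu\asymp k$. Let $H_j$ be the space of real spherical harmonics of degree $j$, with eigenvalue $\Lambda_j=c_d\,j(j+d-1)$. Write $\Lambda=\Lambda_k$ and $m=\dim H_k\asymp k^{d-1}$. Let $\Pi$ be the orthogonal projection onto $H_k$, and let $q_0=q_{1,\Lambda}$. Then $q_0(u,v)=0$ if either argument lies in $H_k$. By the addition theorem,
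\begin{equation}\label{e.addition}
[u]^2\le Cm\|u\|^2\qquad(u\in H_k).
\end{equation}
For a bounded function $h$, define a symmetric operator $T(h)$ on $H_k$ by
\[
\langle T(h)u,v\rangle=\int h\,Q(u,v),\qquad Q(u,v)=2\nabla u\cdot\nabla v-\Lambda uv=\dv\nabla(uv)+\Lambda uv .
\]

\begin{lemma}\label{l.cluster}
Let $\rho=1+h$ with $\|h\|_\infty\le a/\Lambda$ and $a\le c$. Let $t_1\le\dots\le t_m$ be the eigenvalues of $T(h)$. Then
\[
|\la_{l-m+i}(\rho)-\Lambda-t_i|\le Ca^2/k\qquad(1\le i\le m),
\]
and all other eigenvalues are at distance at least $ck$ from $\Lambda$. Each normalized eigenpair $(\la,f)$ with index in $(l-m,l]$ satisfies
\begin{equation}\label{e.cluster}
\|f-\Pi f\|_\mu+\big|\|\Pi f\|-1\big|\le\frac{Ca}k,\qquad\big\|(T(h)-(\la-\Lambda))\Pi f\big\|\le\frac{Ca^2}k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e.comp}, the eigenvalues with index in $(l-m,l]$ are within $Ca$ of $\Lambda$, and the others are at distance at least $ck$. Take orthonormal eigenfunctions $f_j$ for the former. For $\sum\beta_j^2=1$, put $f=\sum\beta_jf_j$ and $f^\sharp=\sum\beta_j(\la_j-\Lambda)f_j$. Then $q_{\rho,\Lambda}(f,v)=\int\rho f^\sharp v$, so $|q_0(f,v)|\le Ca\|v\|_\mu$. By \eqref{e.infsup} with $g=ck$, the first estimate in \eqref{e.cluster} holds for every such $f$.

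For $v\in H_k$ we now have
\[
\int\rho f^\sharp v=(q_{\rho,\Lambda}-q_0)(f,v)=\langle T(h)\Pi f,v\rangle+O(a^2/k)\|v\|.
\]
When $f$ is a single eigenfunction, this gives the second estimate in \eqref{e.cluster}. In general, take $v=\Pi f$ and use $\|T(h)\|\le Ca$ to obtain
\[
\frac{\langle T(h)\Pi f,\Pi f\rangle}{\|\Pi f\|^2}=\sum\beta_j^2(\la_j-\Lambda)+O(a^2/k).
\]
The linear map $\beta\mapsto\Pi f$ is a bijection onto $H_k$, so the min--max principle finishes the proof.
\end{proof}

Let $z=x^1+ix^2$, where $x^1,x^2$ are two Cartesian coordinates on $\Sp$ divided by its radius. Put
\[
I_j=\int|z|^{2j}=\frac{j!\,\Gamma(\frac{d+1}2)}{\Gamma(j+\frac{d+1}2)}\asymp j^{-\frac{d-1}2},\qquad e_+=\sqrt{2/I_k}\,\operatorname{Re}z^k,\qquad e_-=\sqrt{2/I_k}\,\operatorname{Im}z^k.
\]
The functions $e_\pm\in H_k$ are orthonormal, and $[e_\pm]^2\le C\sqrt m$. Let $P$ be the orthogonal projection of $H_k$ onto the complement of $e_+$.

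\begin{lemma}[A rank two perturbation]\label{l.rank}
For each $\gamma>0$ there is a smooth function $h_0$ of mean zero with $|\nabla^ih_0|\le C\gamma k^{i-2}$ for $i=0,1,2$, and
\[
T(h_0)=4\gamma\,(e_+\otimes e_+-e_-\otimes e_-).
\]
\end{lemma}

\begin{proof}
Let $Y=\operatorname{Re}z^{2k}\in H_{2k}$. Integration by parts gives $\langle T(Y)u,v\rangle=-(\Lambda_{2k}-\Lambda)\int Yuv$. Write $u$ and $v$ as homogeneous polynomials of degree $k$ in $z$, $\bar z$ and the remaining coordinates. Under rotations of $z$, every monomial has a frequency in $[-k,k]$, and only $z^k$ and $\bar z^k$ have frequency $\pm k$. Since $Y$ has frequencies $\pm2k$, the integral $\int Yuv$ depends only on the components of $u$ and $v$ along $e_\pm$. We have
\[
e_\pm^2=\frac{|z|^{2k}\pm Y}{I_k},\qquad e_+e_-=\frac{\operatorname{Im}z^{2k}}{I_k},
\]
so $\int Ye_\pm^2=\pm I_{2k}/(2I_k)$ and $\int Ye_+e_-=0$. Take $h_0=-8\gamma I_kY/(I_{2k}(\Lambda_{2k}-\Lambda))$. The derivative bounds hold because $|\nabla^iY|\le Ck^i$ and $I_k\asymp I_{2k}$.
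\end{proof}

\begin{lemma}\label{l.bumps}
There are smooth functions $\psi_1,\dots,\psi_M$ of mean zero, supported in disjoint balls of radius at most $C/k$, with $|\nabla^i\psi_j|\le Ck^i$ for $i=0,1,2$, and
\[
\sum_j\|PT(\psi_j)e_+\|^2\ge ck^3,\qquad\Big\|\sum_jT(\psi_j)^2\Big\|\le Ck^3 .
\]
\end{lemma}

\begin{proof}
Let $r=\kappa/k$ with $\kappa$ a small constant, and let $t$ denote the geodesic distance to $x\in\Sp$. Fix nonzero smooth bumps $\varphi_0,\varphi_1\ge0$, supported in $(0,\frac13)$ and $(\frac23,1)$ respectively. Set $\psi_x=\varphi_1(t/r)-c_r\varphi_0(t/r)$, where $c_r\asymp1$ makes the mean zero. Then $\int\psi_xt^2\ge cr^{d+2}$.

Let $G_j(t)$ be the zonal harmonic of degree $j$ with $G_j(0)=1$. It is an even trigonometric polynomial of degree $j$ in the polar angle, bounded by one. Its differential equation and Bernstein's inequality for derivatives give
\[
G_j=1-\frac{\Lambda_jt^2}{2d}+O(j^4t^4),\qquad G_j'=-\frac{\Lambda_jt}d+O(j^4t^3).
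\]
Hence $Q(G_k,G_k)=-\Lambda+(2d^{-2}+d^{-1})\Lambda^2t^2+O(k^6t^4)$. We can therefore fix $\kappa$ so small that
\begin{equation}\label{e.moments}
\int\psi_xQ(G_k,G_k)\ge ck^{2-d},\qquad\Big|\int\psi_xG_{2k}\Big|\ge ck^{-d}.
\end{equation}

We now estimate three averages over $x$. The unit vector $Z_x=\sqrt m\,G_k$ spans the subspace of $H_k$ fixed by the isometries that fix $x$. These isometries commute with $T(\psi_x)$, so $Z_x$ is an eigenvector of $T(\psi_x)$. By \eqref{e.moments}, its eigenvalue is at least $cmk^{2-d}$. Since $\langle e_+,Z_x\rangle=e_+(x)/\sqrt m$,
\[
\int\|T(\psi_x)e_+\|^2dx\ge\int\langle T(\psi_x)e_+,Z_x\rangle^2dx\ge cmk^{4-2d}.
\]
Next, $Q(e_+,e_+)$ has $L^1$ norm at most $Ck^2$ and is bounded by $Ck^2\sqrt m$. By Young's inequality,
\[
\int\langle T(\psi_x)e_+,e_+\rangle^2dx\le Ck^{-2d}\|Q(e_+,e_+)\|^2\le C\sqrt m\,k^{4-2d}.
\]
Finally, $Q(e_+,e_-)=(\Lambda-\Lambda_{2k})e_+e_-$ lies in $H_{2k}$, and $\|e_+e_-\|^2=I_{2k}/(2I_k^2)\ge1/2$. The Funk--Hecke formula says that $\int\psi_xY=Y(x)\int\psi_xG_{2k}$ for $Y\in H_{2k}$. With \eqref{e.moments}, it gives
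\[
\int\langle T(\psi_x)e_+,e_-\rangle^2dx\ge ck^{4-2d}.
\]
Together the three estimates yield
\[
\int\|PT(\psi_x)e_+\|^2dx\ge k^{4-2d}\max\{cm-C\sqrt m,\ c\}\ge c'k^{3-d}.
\]
Choose $M\asymp k^d$ disjoint balls $B_j$ of radius $r$, and move their centres $x_j$ by a common uniformly random rotation. On average, and hence for some rotation, the functions $\psi_j=\psi_{x_j}$ satisfy the first inequality of the lemma.

For the second inequality, $|\langle T(\psi_j)u,v\rangle|\le Ck^2\int_{B_j}[u][v]$. By \eqref{e.addition},
\[
\|T(\psi_j)u\|^2\le Ck^4\,mk^{-d}\int_{B_j}[u]^2\le Ck^3\int_{B_j}[u]^2 .
\]
Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t.lower}}

Let $\e>0$ be a small constant, and set $\gamma_0=\e$. In Steps 1--3 the constants $c,C$ do not depend on $\e$.

\textbf{Step 1: The hypotheses.} Take $h_0$ and $\psi_j$ from Lemmas~\ref{l.rank} and~\ref{l.bumps}. Define
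\[
\delta=\e\min\Big\{\sqrt{k^d/n},\ k^{-2},\ \frac{\gamma k^{-3/2}}{\sqrt{\log2m}}\Big\},\qquad\eta=k^{3/2}\delta,\qquad h_\sigma=\delta\sum_j\sigma_j\psi_j,
\]
and $\rho_\sigma=1+h_0+h_\sigma$. For small $\e$, every $\rho_\sigma$ lies in $\mathcal P_\Sp$, and $8n\delta^2\|\psi_j\|^2\le\rho_{\min}$. Lemma~\ref{l.cluster} applies with $a=C(\gamma+k^2\delta)$. We note that
\begin{equation}\label{e.sizes}
a\le C\e,\qquad\eta\sqrt{\log2m}\le\e\gamma,\qquad\frac{a^2}k\le C\Big(\frac{\gamma^2}k+\eta^2\Big)\le C\e\gamma,\qquad ak\delta\le C\e\eta .
\end{equation}
Let $G$ be the set of signs with
\begin{equation}\label{e.good}
\|T(h_\sigma)\|\le C\eta\sqrt{\log2m},\qquad\|T(h_\sigma)e_+\|\le C\eta .
\end{equation}
By Lemma~\ref{l.bumps}, Lemma~\ref{l.matrix}(i) and Chebyshev's inequality, $G$ has probability at least $0.999$ if $C$ is large.

\textbf{Step 2: The top eigenpair of the cluster.} Let $\sigma\in G$, and let $(\la,f)$ be the $l$th normalized eigenpair of $\rho=\rho_\sigma$. Since $\|T(h_\sigma)\|\le C\e\gamma$, Lemmas~\ref{l.cluster} and~\ref{l.rank} give
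\[
\la=\Lambda+4\gamma+O(\e\gamma),\qquad\la_{l-1}\le\Lambda+C\e\gamma,\qquad\la_{l+1}\ge\Lambda+ck .
\]
Thus $\la$ is simple and has gap at least $2\gamma$. The same argument applies to the density $1+h_0$.

On the range of $P$ we have $PT(h_0+h_\sigma)P-(\la-\Lambda)\le-2\gamma$. Also $PT(h_0)e_+=0$. Applying $P$ in the second estimate of \eqref{e.cluster} gives
\[
2\gamma\|P\Pi f\|\le C\|T(h_\sigma)e_+\|+Ca^2/k.
\]
By \eqref{e.cluster}, \eqref{e.sizes} and \eqref{e.good}, for a suitable sign of $f$,
\begin{equation}\label{e.near}
\|\Pi f-e_+\|\le C\Big(\frac\eta\gamma+\frac\e k\Big)\le\frac{C\e}{\sqrt{\log2m}} .
\end{equation}

\textbf{Step 3: Separation.} Put $v_j=\delta PT(\psi_j)e_+$, and let $\sigma,\sigma'\in G$ satisfy \eqref{e.far}. We mark the objects attached to $\sigma'$ by primes, and choose both signs as in \eqref{e.near}. With $g=\rho-\rho'$, Lemma~\ref{l.bumps} gives
\begin{equation}\label{e.signal}
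\|PT(g)e_+\|\ge c\eta .
\end{equation}
Let $\fs=q_{\rho,\la}-q_0$, $\fs'=q_{\rho',\la'}-q_0$ and $w=f'-f$. The two eigenvalue equations imply
\begin{equation}\label{e.diff}
q_0(w,v)+\fs'(w,v)=(\fs-\fs')(f,v)\qquad\text{for all }v\in H^1 .
\end{equation}
With respect to $\|\cdot\|_\mu$, the form $\fs'$ has norm at most $Ca$. By \eqref{e.comp}, the form $\fs-\fs'$ has norm at most $Ck^2\delta$. On $H_k$, the form $\fs'$ is represented by $T(\rho'-1)-(\la'-\Lambda)+O(a^2/\Lambda)$, so there its norm is at most $C\gamma$.

By \eqref{e.infsup} and \eqref{e.diff}, $k\|w-\Pi w\|_\mu\le C(a\|w\|_\mu+k^2\delta)$. Since $a$ is small, this gives
\[
\|w-\Pi w\|_\mu\le C\big(ak^{-1}\|\Pi w\|+k\delta\big).
\]
Now use \eqref{e.diff} with a unit vector $v\in H_k$, for which $q_0(w,v)=0$. By \eqref{e.sizes},
\begin{equation}\label{e.above}
|(\fs-\fs')(f,v)|\le C\gamma\|\Pi w\|+Ca\|w-\Pi w\|_\mu\le C\gamma\|\Pi w\|+C\e\eta .
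\end{equation}

To bound the same quantity from below, write
\[
(\fs-\fs')(f,v)=\int g\big((\rho+\rho')\nabla f\cdot\nabla v-\la'fv\big)-(\la-\la')\int\rho fv .
\]
The last term vanishes if $v\perp\Pi(\rho f)$. In the first term, replacing $\rho+\rho'$ by $2$, $\la'$ by $\Lambda$, and $f$ by $\Pi f$ costs $O(ak\delta)=O(\e\eta)$. Replacing $\Pi f$ by $e_+$ then costs at most $\|T(g)\|\,\|\Pi f-e_+\|\le C\e\eta$, by \eqref{e.good} and \eqref{e.near}. Hence
\[
(\fs-\fs')(f,v)=\langle T(g)e_+,v\rangle+O(\e\eta)\qquad\text{for unit }v\in H_k\text{ with }v\perp\Pi(\rho f).
\]
Since $\|\Pi(\rho f)-e_+\|\le C\e$, the projection onto the complement of $\Pi(\rho f)$ is within $C\e$ of $P$. Also $\|T(g)e_+\|\le C\eta$. So \eqref{e.signal} provides such a $v$ with $(\fs-\fs')(f,v)\ge(c-C\e)\eta$.

For small $\e$, comparison with \eqref{e.above} gives $\|\Pi w\|\ge c\eta/\gamma$. By \eqref{e.near}, we also have $\|\Pi(f+f')\|\ge1\ge\eta/\gamma$. Since $\|\nabla u\|\ge\sqrt\Lambda\|\Pi u\|$ for every $u$, we conclude that
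\[
\min_\pm\|f\pm f'\|_{H^1}\ge ck\eta/\gamma .
\]

\textbf{Step 4: Conclusion.} Fix $\e$. Lemma~\ref{l.assouad} gives $\Risk_n(l,\gamma)\ge c\mu\eta/\gamma$. The assumption $l\le n^{d/(d+4)}$ implies $\sqrt{k^d/n}\le Ck^{-2}$. Therefore $\eta/\gamma\ge c\min\{\tau,(\log l)^{-1/2}\}$.

For the other term, apply Proposition~\ref{p.nonpar} to the density $1+h_0$ built with $\gamma_0$, at the sample size $n'=\lceil\gamma_0^{-(d+4)/2}\rceil n$. This gives $\Risk_n(l,\gamma)\ge\Risk_{n'}(l,\gamma_0)\ge c\mu N^{-2}$. All hypotheses used live on $\Sp$ and have a simple $l$th eigenvalue. \qed

\section{An Upper Bound Through a Corrected Rayleigh--Ritz Method}\label{s.upper}

We assume \eqref{e.snr} and put
\[
\vartheta=\mu^2r_n/\gamma\le c_0,\qquad\delta=\sqrt{r_n}.
\]
Then $\mu\delta\le\sqrt{c_0}$ and $\mu^{d+3}\le c_0^2n$, so $n$ is large when $c_0$ is small. At the price of changing constants, we assume that there are four independent blocks of $n$ observations each. By \eqref{e.weyl}, we can fix $A$ such that $\la_l\le A\mu^2/2$ throughout the class. The estimator is defined as follows.

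\begin{enumerate}
\item \emph{Manifold.} Fix a sequence in $\MM$ that is dense for the Hausdorff distance, and let $h=(C_1\log n/n)^{1/d}$. Let $\Nn$ be the first member that passes within $h^{3+\alpha}$ of every point of the first block. Let $\pi$ be the nearest point projection onto $\Nn$. Denote the projections of the second and third blocks by $y_i'$ and $y_i$.

\item \emph{Trial space.} Fix a smooth radial kernel $\mathsf k$ on $\R^D$, supported in the unit ball, with integral one over $d$-dimensional subspaces. On $\Nn$, set
\[
\tilde\rho(x)=\frac{N^d}n\sum_i\mathsf k\big(N(x-y_i')\big),\qquad\tilde\fa(u,v)=\int\tilde\rho^2\nabla u\cdot\nabla v,\qquad\tilde\fb(u,v)=\int\tilde\rho uv .
\]
Let $V$ be the span of the eigenfunctions of $\Delta_{\tilde\rho}$ with eigenvalue at most $A\mu^2$.

\item \emph{Corrected forms.} For $u,v\in V$, set
\[
\hat\fa(u,v)=\frac2n\sum_i(\tilde\rho\,\nabla u\cdot\nabla v)(y_i)-\tilde\fa(u,v),\qquad\hat\fb(u,v)=\frac1n\sum_i(uv)(y_i).
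\]
Let $\hat\la_1\le\hat\la_2\le\cdots$ be the eigenvalues of $\hat\fa$ relative to $\hat\fb$. Let $\hat u_j$ be measurably chosen $\hat\fb$-orthonormal eigenvectors.

\item \emph{Output.} Choose $j$ uniformly in $\hat J=\{j:|\hat\la_j-\hat\la_l|\le\gamma/8\}$. Return $\hat\la=\hat\la_l$ and $\hat f=\chi\cdot(\hat u_j\circ\pi)$. Here $\chi$ is a fixed Lipschitz function of the distance to $\Nn$, equal to one below $R/4$ and to zero above $R/2$.
\end{enumerate}

The estimator returns $(0,0)$ instead if any of the following checks fails:
\begin{equation}\label{e.checks}
\begin{gathered}
\text{all observations are within $R/4$ of $\Nn$},\qquad\tfrac12\rho_{\min}\le\tilde\rho\le2\rho_{\max},\qquad|\nabla\tilde\rho|\le C_2,\\
\dim V\ge l,\qquad\hat\fb\ge\tfrac14\tilde\fb\ \text{ on }V,\qquad|\hat\la_l|\le A\mu^2 .
\end{gathered}
\end{equation}
When they pass, $\dim V\le Cl\le n$ by \eqref{e.weyl}, and $\|u\|_\mu\asymp\|u\|$ on $V$. The choice of $j$ serves to handle multiple eigenvalues. It needs no external randomness: we use the lexicographic rank of the first point among the first $|\hat J|$ points of the fourth block.

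\subsection{A Priori Bounds}

The next two lemmas are proved in Appendices~\ref{a.geom} and~\ref{a.tech}.

\begin{lemma}\label{l.geom}
Let $\M,\Nn\in\MM$ and $h\le c$. Suppose that an $h$-dense subset of $\M$ lies within distance $h^{3+\alpha}$ of $\Nn$. Then $\pi:\M\to\Nn$ is a diffeomorphism. The first two derivatives of $\pi$ and $\pi^{-1}$ are bounded by $C$, and $|d\pi(v)|=(1+O(h^{3+\alpha}))|v|$ for all tangent vectors $v$.
\end{lemma}

Let $\Omega_1$ be the event that the first block is $h$-dense in $\M$. A union bound over a net gives $\P(\Omega_1)\ge1-n^{-2}$ for large $C_1$. We condition on a first block in $\Omega_1$, and identify functions on $\M$ and $\Nn$ through $\pi$. The two $H^1$ norms are then equivalent.

Let $p$ be the density of the projected points. The true eigenpairs are exactly those of $\fa$ relative to $\fb$, where
\[
\fa(u,v)=\int_\M\rho^2\,\nabla(u\circ\pi)\cdot\nabla(v\circ\pi),\qquad\fb(u,v)=\int_\Nn p\,uv .
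\]
By Lemma~\ref{l.geom},
\begin{equation}\label{e.transfer}
\|p-\rho\circ\pi^{-1}\|_\infty\le Ch^{3+\alpha},\qquad\Big|\fa(u,v)-\int_\Nn p^2\nabla u\cdot\nabla v\Big|\le Ch^{3+\alpha}\|\nabla u\|\|\nabla v\| .
\end{equation}
Note that $h^{3+\alpha}\le C\min\{N^{-2},\delta^2\}$.

\begin{lemma}\label{l.kde}
We have $\sup_x\E|\tilde\rho(x)-p(x)|^2\le CN^{-4}$. For large $C_2$, the event
\[
\Omega_2=\big\{\|\tilde\rho-p\|_\infty\le C\delta,\ \|\nabla\tilde\rho\|_\infty\le C_2\big\}
\]
has probability at least $1-n^{-2}$.
\end{lemma}

Until the last step of the proof, we also condition on a second block in $\Omega_2$. Then
\begin{equation}\label{e.forms}
|(\fa-\tilde\fa)(u,v)|+\mu^2|(\fb-\tilde\fb)(u,v)|\le C\mu^2\delta\|u\|_\mu\|v\|_\mu .
\end{equation}
Write $\la=\la_l$ and $J=\{j:\la_j=\la\}$, and let $E$ be the eigenspace of $\la$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $\fa$ relative to $\fb$ on $V$, with $\fb$-orthonormal eigenvectors $\phi_j$. For $f\in E$ with $\fb(f,f)=1$, put
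\[
\omega(f)=\big\|(\tilde\rho-p)[f]\big\|+h^{3+\alpha}\le C\delta .
\]

\begin{proposition}\label{p.ritz}
We have $\dim V\ge\max J$, $|\nu_j-\la|\le C\gamma\vartheta$ for $j\in J$, and $|\nu_j-\la|\ge\gamma/2$ for $j\notin J$. There is a linear bijection $S:E\to\operatorname{span}\{\phi_j:j\in J\}$, whose inverse has norm at most $2$ with respect to $\fb$, such that
\[
\|f-Sf\|_\mu\le C(\omega(f)+\vartheta)\qquad\text{for }f\in E\text{ with }\fb(f,f)=1.
\]
\end{proposition}

\begin{proof}
Decompose $u\in H^1$ as $v+w$, with $v\in V$ and $w$ orthogonal to $V$ for both $\tilde\fa$ and $\tilde\fb$. Let $0\le t\le\la$. By the choice of $A$,
\[
(\tilde\fa-t\tilde\fb)(w,w)\ge\tfrac12\tilde\fa(w,w)\ge c\mu^2\|w\|_\mu^2.
\]
By \eqref{e.forms}, the last lower bound also holds for $\fa-t\fb$, and
\begin{equation}\label{e.cross}
|(\fa-t\fb)(v',w)|\le C\mu^2\delta\|v'\|\|w\|_\mu\qquad(v'\in V).
\end{equation}
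Young's inequality now gives
\[
(\fa-t\fb)(u,u)\ge\fa(v,v)-(t+C\mu^2\delta^2)\fb(v,v)+c\mu^2\|w\|_\mu^2 .
\]
Take $t=\la_j$ with $j\le\max J$, and take $u$ in the span of the first $j$ true eigenfunctions. The left side is nonpositive. So $u\mapsto v$ is injective on this span, and min--max gives $\nu_j\le\la_j+C\mu^2\delta^2$. We always have $\nu_j\ge\la_j$. Since $\mu^2\delta^2=\gamma\vartheta$, the claims on eigenvalues follow.

Next let $f=v+w\in E$ be normalized. Then
\[
c\mu^2\|w\|_\mu^2\le(\tilde\fa-\la\tilde\fb)(f,w)=\big((\tilde\fa-\fa)-\la(\tilde\fb-\fb)\big)(f,w)\le C\mu^2\omega(f)\|w\|_\mu .
\]
Hence $\|w\|_\mu\le C\omega(f)\le C\delta$. Write $v=\sum\beta_j\phi_j$. We have $(\fa-\la\fb)(v,\cdot)=-(\fa-\la\fb)(w,\cdot)$, so \eqref{e.cross} gives $\sum(\nu_j-\la)^2\beta_j^2\le C\mu^4\delta^4$. Therefore $\sum_{j\notin J}\beta_j^2\le C\vartheta^2$, and $Sf=\sum_{j\in J}\beta_j\phi_j$ satisfies the stated estimate. Since $\delta+\vartheta$ is small, $S$ is a bijection whose inverse has norm at most $2$.
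\end{proof}

\subsection{Functional Inequalities for Spectral Clusters}

The following form of the bounds of \cite{Hormander,Smith} is proved in Appendix~\ref{a.tech}.

\begin{lemma}\label{l.point}
Let $\Nn\in\MM$, let $\tilde\rho$ satisfy the bounds in \eqref{e.checks}, and let $c\mu^2\le\la\le A\mu^2$. Every $u\in V$ satisfies, at every point,
\[
[u]\le C\mu^{d/2}\|u\|\qquad\text{and}\qquad[u]\le C\mu^{(d-1)/2}\big(\|u\|+\mu^{-1}\|(\Delta_{\tilde\rho}-\la)u\|\big).
\]
\end{lemma}

Set $\nu_j'=\la$ for $j\in J$, and $\nu_j'=\nu_j$ otherwise. Let $W$ be the diagonal matrix with entries $W_j=|\nu_j'-\la|+\gamma$. Then $\gamma\le W_j\le C\mu^2$.

\begin{proposition}\label{p.weights}
At every point of $\Nn$ we have $\sum_j[\phi_j]^2/W_j\le C\mu^{d-1}/\gamma$.
\end{proposition}

\begin{proof}
Let $I=\{j:|\nu_j-\la|\le\mu\}$, which contains $J$. Let $u$ be in the span of the $\phi_j$ with $j\in I$. For $v\in V$, \eqref{e.forms} gives
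\[
|(\tilde\fa-\la\tilde\fb)(u,v)|\le C(\mu+\mu^2\delta)\|u\|\|v\|\le C\mu\|u\|\|v\|.
\]
Taking $v=(\Delta_{\tilde\rho}-\la)u\in V$ shows that $\|(\Delta_{\tilde\rho}-\la)u\|\le C\mu\|u\|$. By Lemma~\ref{l.point}, $[u]\le C\mu^{(d-1)/2}\|u\|$. Applying duality to the value of $u$ at a point, and to each component of its gradient, we obtain $\sum_{j\in I}[\phi_j]^2\le C\mu^{d-1}$.

In the same way, the first bound of Lemma~\ref{l.point} gives $\sum_j[\phi_j]^2\le C\mu^d$. Since $W_j\ge\mu$ for $j\notin I$, the weighted sum is at most $C\mu^{d-1}/\gamma+C\mu^{d-1}$, and $\gamma\le1$.
\end{proof}

\subsection{Concentration Bounds for the Corrected Forms}\label{ss.conc}

We identify elements of $V$ with their coordinates in the basis $(\phi_j)$. We write $|\cdot|$ for the Euclidean norm and $\mathbf e_i$ for the coordinate vectors. Define symmetric matrices $X,Y$ and a number $\Err$ by
\[
\hat\fa=\diag(\nu_j')+X,\qquad\hat\fb=\mathrm{Id}+Y,\qquad\Err=\|W^{-1/2}XW^{-1/2}\|+\mu^2\|W^{-1/2}YW^{-1/2}\| .
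\]

\begin{proposition}\label{p.conc}
Fix $\e\in(0,1)$. If $c_0$ is small enough, then with respect to the third block,
\[
\P(\Err>\e)\le C_\e\,\tau/\mu,\qquad\E\,\Err\le C\big(\vartheta+\tau\sqrt{\log l}\big),
\]
and for every $i$,
\begin{equation}\label{e.column}
\E\big(|W^{-1/2}X\mathbf e_i|^2+\mu^4|W^{-1/2}Y\mathbf e_i|^2\big)\le C\gamma(\tau^2+\vartheta^2).
\end{equation}
\end{proposition}

\begin{proof}
We have $\E Y=0$ and
\[
\E\,\hat\fa(u,v)=\int\big(p^2-(p-\tilde\rho)^2\big)\nabla u\cdot\nabla v.
\]
By \eqref{e.transfer} and Proposition~\ref{p.ritz}, $\|\E X\|\le C\gamma\vartheta$. This bias contributes at most $C\vartheta$ to $\Err$, and at most $C\gamma\vartheta^2$ to \eqref{e.column}.

The matrices $X-\E X$ and $\mu^2Y$ are centred averages of $n$ independent copies of
\[
\big(2\tilde\rho\,\nabla\phi_i\cdot\nabla\phi_j(y_1)\big)_{ij}\qquad\text{and}\qquad\big(\mu^2\phi_i\phi_j(y_1)\big)_{ij}
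\]
respectively. Let $Z$ denote either one. It is positive semidefinite, $\|\E Z\|\le C\mu^2$, and $|Z_{ij}|\le C\mu^2[\phi_i][\phi_j](y_1)$. By Proposition~\ref{p.weights},
\[
\frac1n\E|W^{-1/2}Z\mathbf e_i|^2\le\frac{C\mu^4}n\int[\phi_i]^2\sum_j\frac{[\phi_j]^2}{W_j}\le\frac{C\mu^{d+3}}{\gamma n}=C\gamma\tau^2 .
\]
This proves \eqref{e.column}.

By the same proposition, $W^{-1/2}ZW^{-1/2}$ has trace at most $C\mu^{d+1}/\gamma$. Its mean has norm at most $C\mu^2/\gamma$. Lemma~\ref{l.matrix}(ii) therefore gives
\[
\P(\Err>C\vartheta+t)\le Cl\exp\Big(-\frac{ct^2}{\tau^2(1+t)}\Big).
\]
Since $\tau^2\log l\le c_0^2$, integration gives the bound on $\E\,\Err$. For $t=\e/2$ and small $c_0$, the right side is at most $Cl^{-1}\exp(-c\e^2/\tau^2)\le C_\e\tau/\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{t.upper}}

For $|t-\la|\le\gamma/4$ we have $\|W^{-1/2}(X-tY)W^{-1/2}\|\le C_3\Err$. Also $\|Y\|\le C\Err$. Fix $\e$ so small that $\Err\le\e$ implies $C_3\Err\le1/20$ and $\|Y\|\le1/2$. In Steps 1 and 2 we assume $\Err\le\e$.

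\textbf{Step 1: Eigenvalues.} For $|t-\la|\le\gamma/4$ and $j\notin J$, Proposition~\ref{p.ritz} gives
\begin{equation}\label{e.sixth}
|\nu'_j-t|\ge W_j/6 .
\end{equation}
If in addition $|t-\la|>C_3\Err\gamma$, then all entries $(\nu_j'-t)/W_j$ exceed $C_3\Err$ in absolute value. So $W^{-1/2}(\hat\fa-t\hat\fb)W^{-1/2}$ is invertible and has as many negative eigenvalues as $\diag(\nu_j'-t)$. By Sylvester's law of inertia, there are equally many $\hat\la_j$ and $\nu'_j$ below $t$. It follows that
\begin{equation}\label{e.eigenvalue}
|\hat\la_j-\la|\le C_3\Err\gamma\le\gamma/20\quad(j\in J),\qquad|\hat\la_j-\la|\ge\gamma/4\quad(j\notin J).
\end{equation}
In particular $\hat J=J$, and all the checks \eqref{e.checks} pass.

\textbf{Step 2: Eigenfunctions.} For $j\in J$, write $\hat u_j=u_j+w_j$, where $u_j$ carries the coordinates in $J$ and $w_j$ the others. Take the rows outside $J$ of the equation $(\hat\fa-\hat\la_j\hat\fb)\hat u_j=0$, and multiply by $W^{-1/2}$. By \eqref{e.sixth},
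\[
\tfrac16|W^{1/2}w_j|\le|W^{-1/2}(X-\hat\la_jY)u_j|+\tfrac1{20}|W^{1/2}w_j| .
\]
Since $|\hat u_j|^2\le2$, we obtain
\begin{equation}\label{e.wj}
\gamma|w_j|^2\le|W^{1/2}w_j|^2\le C\big(|W^{-1/2}Xu_j|^2+\mu^4|W^{-1/2}Yu_j|^2\big)\le C\gamma .
\end{equation}
This also controls the normalization:
\[
\big|\fb(\hat u_j,\hat u_j)-1\big|=|\hat u_j\cdot Y\hat u_j|\le\mu^{-2}\Err\,|W^{1/2}\hat u_j|^2\le C\mu^{-2}\Err .
\]
Let $g_j=S^{-1}u_j\in E$. Rescaling $g_j$ to have unit norm, we find
\begin{equation}\label{e.dj}
d_j:=\min_{f\in E,\ \fb(f,f)=1}\|\hat u_j-f\|_\mu\le C\big(|w_j|+\|g_j-Sg_j\|_\mu+\mu^{-2}\Err\big).
\end{equation}

We now average over $j\in J$. Fix an $L^2(\rho)$-orthonormal basis $(f_i)_{i\in J}$ of the true eigenspace, independent of the data. The $\hat u_j$ are orthonormal for $\mathrm{Id}+Y\ge\frac12\mathrm{Id}$. So the matrix with columns $u_j$ has norm at most $\sqrt2$. The matrix that expresses the $g_j$ in the basis $(f_i)$ has norm at most $2\sqrt2$. Hence, for any linear map $B$ into a Hilbert space,
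\[
\sum_{j\in J}\|Bu_j\|^2\le2\sum_{i\in J}\|B\mathbf e_i\|^2,\qquad\sum_{j\in J}\|Bg_j\|^2\le8\sum_{i\in J}\|Bf_i\|^2 .
\]
Combining this with \eqref{e.wj}, \eqref{e.dj} and Proposition~\ref{p.ritz}, we get
\begin{equation}\label{e.average}
\frac1{|J|}\sum_{j\in J}d_j\le\frac{C\Err}{\mu^2}+C\vartheta+C\bigg(\frac1{|J|}\sum_{i\in J}\Big(\omega(f_i)^2+\frac{|W^{-1/2}X\mathbf e_i|^2+\mu^4|W^{-1/2}Y\mathbf e_i|^2}\gamma\Big)\bigg)^{1/2}.
\end{equation}

\textbf{Step 3: The expected loss.} On $\Omega_1\cap\Omega_2\cap\{\Err\le\e\}$, the loss is at most $C\Err+C\mu d_j$, with $j$ uniform in $J$. The $f_i$ do not depend on the second block, so Lemma~\ref{l.kde} and Fubini's theorem give $\E\,\omega(f_i)^2\le CN^{-4}$. By \eqref{e.average}, Proposition~\ref{p.conc} and the bound $\sqrt{\log l}\le C\mu$, this event contributes at most
\[
C\mu(N^{-2}+\tau+\vartheta)
\]
to the risk.

On the rest of $\Omega_1\cap\Omega_2$, the checks \eqref{e.checks} ensure that the loss is at most $C\mu^2$. By Proposition~\ref{p.conc}, this part contributes at most $C\mu\tau$. Finally, the checks and Lemma~\ref{l.point} show that $\hat f$ always has Lipschitz norm at most $C\mu^{1+d/2}$. So the loss never exceeds $Cn$, and the complement of $\Omega_1\cap\Omega_2$ contributes at most $C/n$. \qed

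\subsection{Proof of Theorem~\ref{t.main}}

Here $\mu$, $\tau$ and $\vartheta$ refer to the index $L$, so that $\mathcal R_n=\mu(N^{-2}+\tau)$. The assumption on $\alpha$ implies $(3+\alpha)/d>4/(d+4)$. Hence $r_n\le CN^{-4}\log n$. We claim that
\begin{equation}\label{e.absorb}
\vartheta\le C(N^{-2}+\tau).
\end{equation}
If $d\le3$, then $r_n\le Cn^{-1/2}$, and so $\vartheta\le C\tau$. Let $d\ge4$. If $\mu^{(d-1)/2}\ge N^{(d-4)/2}\log n$, then $r_n\le C\mu^{(d-1)/2}n^{-1/2}$, and again $\vartheta\le C\tau$. Otherwise
\[
\mu^2N^{-2}\log n\le N^{-\frac6{d-1}}(\log n)^{1+\frac4{d-1}}\le CN^{-6/d}\le C\gamma,
\]
and so $\vartheta\le CN^{-2}$. This proves \eqref{e.absorb}.

Assume the conditions in \eqref{e.main2} with $c$ small. Then $n$ is large, since $\tau\ge n^{-1/2}$. By \eqref{e.absorb}, condition \eqref{e.snr} holds for every $l\le L$, and Theorem~\ref{t.upper} gives $\overline\Risk_n\le C\mathcal R_n$. For the reverse inequality, apply Theorem~\ref{t.lower} to the largest $l_k\le L$, which satisfies $l_k\ge cL$. This proves \eqref{e.main2}.

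For \eqref{e.main1}, let $c_4$ be a small constant. If $\mathcal R_n\le c_4$, then $\tau\le c_4/\mu$ and $\mu^{d+5}\le n$, so \eqref{e.main2} applies. If $\mathcal R_n>c_4$, only the lower bound needs proof. Let $n'>n$ be the first integer with $\mathcal R_{n'}\le c_4$. Then $\mathcal R_{n'}\ge c_4/2$, and the hypothesis on $\gamma$ still holds at $n'$. Therefore $\overline\Risk_n\ge\overline\Risk_{n'}\ge c$. \qed

\appendix

\section{Geometry of the Reconstructed Manifold}\label{a.geom}

\begin{proof}[Proof of Lemma~\ref{l.geom}]
Every $x\in\M$ is within $2h$ of $\Nn$, so $x'=\pi(x)$ is defined. In graph coordinates $y$ for $\M$ at $x$, write
\[
x+y+\Phi_x(y)-x'=u(y)+w(y),\qquad u(y)\in T_{x'}\Nn,\quad w(y)\perp T_{x'}\Nn .
\]
Let $\Phi'$ be the graph function of $\Nn$ at $x'$, and put $F=w-\Phi'(u)$. Then $F$ is bounded in $C^{3,\alpha}$ on a ball of fixed radius. At the coordinates of the points of the $h$-dense set, $|F|\le Ch^{3+\alpha}$.

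Let $\mathsf p$ be the cubic Taylor polynomial of $F$ at zero, so that $|F-\mathsf p|\le C|y|^{3+\alpha}$. Let $b\ge1$. By equivalence of norms on cubic polynomials,
\[
\sup_{|y|\le2bh}|\nabla\mathsf p|\le\frac{C_d}{bh}\sup_{|y|\le bh}|\mathsf p| .
\]
Each $y$ with $|y|\le bh$ is within $h$ of the coordinates of a point of the dense set. Therefore
\[
\sup_{|y|\le bh}|\mathsf p|\le C_bh^{3+\alpha}+\frac{C_d}b\sup_{|y|\le bh}|\mathsf p|.
\]
Taking $b=2C_d$ gives $|F(0)|\le Ch^{3+\alpha}$ and $|\nabla F(0)|\le Ch^{2+\alpha}$. Now $F(0)=x-x'$, and $\nabla F(0)$ is the projection from $T_x\M$ to the normal space of $\Nn$ at $x'$.

The differential of the nearest point projection is $d\pi_x=(\mathrm{Id}-\mathcal S_{x-x'})^{-1}P_{x'}$. Here $P_{x'}$ is the projection onto $T_{x'}\Nn$, and $\mathcal S_\nu$ is the shape operator in the direction $\nu$, of norm at most $|\nu|/R$. For $v\in T_x\M$ we obtain
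\[
|d\pi_x(v)|=\big(1+O(h^{3+\alpha}+h^{4+2\alpha})\big)|v|.
\]
Thus $\pi:\M\to\Nn$ is a local diffeomorphism of compact connected manifolds, hence a covering. Its Jacobian is close to one and both volumes equal one, so it has a single sheet. Differentiating the formula for $d\pi$ involves at most three derivatives of $\Phi'$. This bounds the second derivatives of $\pi$, and hence those of its inverse.
\end{proof}

\section{Proofs of Two Technical Lemmas}\label{a.tech}

\begin{proof}[Proof of Lemma~\ref{l.kde}]
Use graph coordinates $y$ at $x\in\Nn$. The squared Euclidean distance to $x$ is $|y|^2+O(|y|^4)$, and the volume element is $1+O(|y|^2)$. By \eqref{e.transfer} and Lemma~\ref{l.geom}, $p$ is within $CN^{-2}$ of a function with bounded $C^2$ norm. Expand that function at $x$. The linear term integrates to zero, so $|\E\tilde\rho(x)-p(x)|\le CN^{-2}$.

In the integral for $\E\nabla\tilde\rho(x)$, the kernel has $L^1$ norm $O(N)$. Its leading part is odd in $y$, and the density varies by $O(1/N)$ on its support. Hence $|\E\nabla\tilde\rho(x)|\le C$.

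Each of $\tilde\rho(x)$ and $N^{-1}\nabla\tilde\rho(x)$ is a sum of independent terms of size at most $CN^d/n=CN^{-4}$, with total variance at most $CN^{-4}$. This proves the first claim. By Bernstein's inequality, both deviate from their means by at most $CN^{-2}\sqrt{\log n}$, outside an event whose probability is any prescribed negative power of $n$. The first two derivatives of $\tilde\rho$ are always bounded by $CN^{d+2}$. A union bound over a net of polynomial size completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.point}]
Use graph coordinates at $x\in\Nn$, with balls $B_r=\{|y|<r\}$ and $r_1=r_0/2$.

\textbf{Step 1: Reduction to a local $L^2$ bound.} Put $u_i=(\mu^{-2}\Delta_{\tilde\rho})^iu\in V$. After dilation by $\mu$, the operator $\mu^{-2}\Delta_{\tilde\rho}$ is uniformly elliptic, with uniformly Lipschitz leading coefficients and bounded first order coefficients. Apply the interior $W^{2,q}$ estimate \cite[Theorem 9.11]{GT} and Sobolev embedding repeatedly to the equations $\mu^{-2}\Delta_{\tilde\rho}u_i=u_{i+1}$. After $i_0=i_0(d)$ steps we control $u$ in $W^{2,q}$ for some $q>d$. Undoing the dilation,
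\[
[u]^2(x)\le C\mu^d\sum_{i=0}^{i_0}\int_{B_{r_1/\mu}}u_i^2 .
\]
On $V$ we have $\|u_i\|\le C\|u\|$ and $\|(\Delta_{\tilde\rho}-\la)u_i\|\le C\|(\Delta_{\tilde\rho}-\la)u\|$. The first bound of the lemma follows. For the second it suffices to show that, for $u\in V$ and $F=(\Delta_{\tilde\rho}-\la)u$,
\begin{equation}\label{e.nonconc}
\int_{B_{r_1/\mu}}u^2\le C\mu^{-1}\big(\|u\|^2+\mu^{-2}\|F\|^2\big).
\end{equation}

\textbf{Step 2: The multiplier identity.} In coordinates, with Euclidean derivatives, the equation reads
\[
-\dv(\mathsf A\nabla u)-\kappa^2\mathsf wu=F_1,\qquad\kappa^2=\la/\tilde\rho(x)\asymp\mu^2,\qquad|F_1|\le C|F| .
\]
Here $\mathsf A$ and $\mathsf w$ are uniformly Lipschitz, $\mathsf A(0)=\mathrm{Id}$ and $\mathsf w(0)=1$. Let $\mathsf Mu=2y\cdot\nabla u+(d-1)u$, $\mathbf n=y/|y|$, and
\[
U(r)=\int_{B_r}\big(|\nabla u|^2+\kappa^2u^2\big).
\]
Multiply the equation by $\mathsf Mu$ and integrate by parts over $B_r$. This gives
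\begin{multline*}
\int_{B_r}\Big((\mathsf A-y\cdot\nabla\mathsf A)\nabla u\cdot\nabla u+\kappa^2(\mathsf w+y\cdot\nabla\mathsf w)u^2\Big)=\int_{B_r}F_1\,\mathsf Mu+(d-1)\int_{\partial B_r}(\mathsf A\nabla u\cdot\mathbf n)\,u\\
+r\int_{\partial B_r}\Big(2(\mathsf A\nabla u\cdot\mathbf n)\,\partial_{\mathbf n}u-\mathsf A\nabla u\cdot\nabla u+\kappa^2\mathsf wu^2\Big).
\end{multline*}
The left side is at least $(1-Cr)U$. The three terms on the right are at most $C(r+\kappa^{-1})\|F\|\sqrt U$, $C_4\kappa^{-1}U'$ and $(1+Cr)rU'$ respectively, where $C_4\ge1$. For the last one we used $2(\partial_{\mathbf n}u)^2-|\nabla u|^2\le|\nabla u|^2$. With $s=r+C_4/\kappa\le C$, we obtain
\[
sU'\ge(1-Cs)U-Cs\|F\|\sqrt U .
\]
Hence $H=U/s$ satisfies
\[
H'\ge-CH-Cs^{-1/2}\|F\|\sqrt H\ge-Cs^{-1/2}\big(H+\|F\|^2\big).
\]
Since $\int_0^{r_1}s^{-1/2}dr\le C$, Gronwall's inequality gives, for $r\le r_1$,
\[
H(r)\le C\big(H(r_1)+\|F\|^2\big)\le C\big(\mu^2\|u\|^2+\|F\|^2\big).
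\]
At $r=r_1/\mu$ we have $s\le C/\mu$, and \eqref{e.nonconc} follows.
\end{proof}

\section{Concentration Inequalities}

\begin{lemma}[Tropp \cite{Tropp}]\label{l.matrix}
All matrices below are symmetric and of size $m\times m$, and $t>0$.
\begin{enumerate}
\item[(i)] For fixed matrices $A_j$ and independent uniform signs $\sigma_j$,
\[
\P\Big(\Big\|\sum_j\sigma_jA_j\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).
\]
\item[(ii)] If $Z_1,\dots,Z_n$ are i.i.d.\ and positive semidefinite, with $\|Z_1\|\le K_1$ and $\|\E Z_1\|\le K_2$, then
\[
\P\Big(\Big\|\frac1n\sum_iZ_i-\E Z_1\Big\|\ge t\Big)\le2m\exp\Big(-\frac{nt^2}{2K_1K_2+K_1t}\Big).
\]
\end{enumerate}
\end{lemma}

Part (i) is the bound for matrix Rademacher series. Part (ii) is the matrix Bernstein inequality, applied with $\|Z_1-\E Z_1\|\le K_1$ and $\E Z_1^2\le K_1\E Z_1$.

\end{document}
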